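# A Fourth-Power Law for Invisible Flow Watermarking on Renewal Traffic under Delay-Only Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow watermark is written by delaying packets, and a downstream relay can try to erase it in the same way. We determine how much of it survives. The embedder may hold each packet for at most $b$. The attacker may hold each packet for at most $B$; it knows the scheme, but does not see the key or the unmarked flow, and does not add or drop packets. Suppose the inter-packet delays are i.i.d. with variance $\sigma^2>0$ and a finite fifth moment, and both budgets exceed a constant depending only on their law. Then the capacity of watermarks that leave the traffic law exactly unchanged is, up to absolute constants,
$$\sigma^2\min(b,B)^2/B^4\quad\text{nats per packet.}$$
A causal embedder with a blind decoder attains this rate against every such attacker. One online attacker enforces it against every such watermark. Giving up invisibility gains only a constant factor when $b\le B/(40\ln(B/\sigma))$. For larger $b$ we determine the unrestricted capacity within a factor $O(\ln^3(B/\sigma))$, and find a transition at $b=B$. For small $b$, the unrestricted law $b^2/B^4$ also holds on Markov-modulated traffic whose states have overlapping delay distributions.

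## I. Introduction

Network flow watermarking links two observations of an encrypted flow by writing an identifier into its inter-packet delays (IPDs). Since packets cannot be sent early, the embedder is a queue. Cao, Cheng and Liu [1] analyzed this queue for quantization index modulation (QIM). They found a window of step sizes in which the dwell is stable and the mark is decodable under exogenous jitter.

In deployment, the path may contain a second queue, run by a party that wants the mark gone. Its delays can depend on the marked flow, and its budget may be much larger than the embedder's. Houmansadr, Kiyavash and Borisov judged that "active robustness and invisibility are likely to be impossible to achieve at the same time" [2, Sec. 2.4], because an attacker with a large delay allowance should be able to destroy any small timing effect. Elices and Pérez-González [3] formulated a two-budget game, found its exact solution intractable, and studied restricted detectors and attacks.

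We treat all embedders and all delay-only attackers, and ask three questions. (i) Can an invisible mark with a fixed budget survive an arbitrarily large attack budget? (ii) How many packets does it need, and what is the best defense? (iii) What changes if the mark may be visible, or the traffic is bursty?

Our contributions are as follows. All concern the model of Section III with budgets above a traffic-dependent constant. The first three assume i.i.d. IPDs with positive variance and a finite fifth moment.

1. **An invisible and robust embedder** (Lemmas 1–3). Its output IPDs have exactly the host law, and its dwell never exceeds $b$. For $b\le B$ it carries a bit in $O(B^4/(\sigma^2b^2))$ packets against every delay-only attacker.
2. **An order-optimal defense** (Lemmas 4–5, Theorem 6). A pacer with random restarts forces every invisible scheme to use that many packets, even if the decoder knows the unmarked flow.
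3. **The price of invisibility** (Theorem 7). It is a constant factor for $b\le B/(40\ln(B/\sigma))$. As $b$ approaches $B$, the unrestricted capacity rises from $B^{-2}$ to $B^{-1}$, up to logarithms, while the invisible capacity stays of order $B^{-2}$.
4. **Burst robustness** (Theorem 8). In the same small-$b$ range, the unrestricted capacity has order $b^2/B^4$ for finite-state Markov-modulated traffic with overlapping IPD laws.

The exponent has a simple reading. The host drifts by $B$ over about $B^2/\sigma^2$ packets, and the attacker can flatten faster fluctuations. In each stretch of that length the mark has signal-to-noise ratio $b^2/B^2$.

Section II reviews earlier work, Section III gives the model, Section IV proves the results, and Section V concludes.

## II. Related Work

### A. Flow watermarking and its removal

Wang and Reeves [4] showed that averaging lets a small mark survive large perturbations that are independent of it. Such averaging takes about $B^2/b^2$ packets per bit. Our results show that an adaptive attacker costs a further factor $B^2/\sigma^2$ for small $b$.

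Soltani et al. [5] constructed provably invisible fingerprints. Their warden is passive, and their backlog grows with the length of the flow. DeMarking [6] is an empirically evaluated defense that also uses dummy packets. Other attacks exploit key reuse [7] or knowledge of the unmarked flow [8]; our model excludes both.

### B. Delay-constrained adversaries and hiding games

The maximum-delay attacker is due to Donoho et al. [9], who observed that coarse time scales survive it. Blum et al. [10] gave packet-count guarantees. Both works concern passive correlation, which needs a record of the incoming flow.

Giles and Hajek [11] studied delay-constrained jammers against a sender that is not tied to a host. We use their periodic-dump jammer. Hiding games with additive distortion are treated in [12], and with perfect security in [13]. The principle that a robust mark belongs in the strong components of the host is familiar from the parallel Gaussian game [14]. These hiding games do not impose causality or per-packet deadlines.

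### C. Tools

Lemma 1(a) is a Metropolis-type reversibility argument in the spirit of Burke's theorem [15] and of battery policies for meter privacy [16]. Lemma 2 uses the Efron–Stein decomposition [17] and the tensorization of maximal correlation [18]. The random restarts resemble the sparse vector technique [19]. The lazy attacker in Theorem 7 is the classical play operator of hysteresis theory.

We also use the following consequence of the Doob and Rosenthal inequalities [20]. If $\Sigma_j$ are partial sums of i.i.d. centered variables with variance $\sigma^2$ and fifth absolute moment $m_5$, then
$$\mathbb E\max_{j\le k}|\Sigma_j|^5\le C\big((k\sigma^2)^{5/2}+km_5\big).\tag{1}$$
For a martingale with increments bounded in $L^5$, the Doob and Burkholder inequalities bound the left side by $O(k^{5/2})$.

## III. A Two-Queue Model of Embedding and Removal

### A. Embedder, attacker and decoder

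Host packets arrive at $t_0\le\dots\le t_n$, with IPDs $d_i=t_i-t_{i-1}$. The message $W$ is uniform on $\{1,\dots,M\}$. The embedder and decoder share a key $K$, used for one flow. The host, message, key and all private randomness are independent.

The **embedder** releases packet $i$ at $x_i=t_i+\delta_i$, preserving order. The dwell $\delta_i\in[0,b]$ is a function of $d_1,\dots,d_i,K,W$ and private randomness. Write $D$ for the IPD vector of $x$.

The **attacker** knows the code and sees all of $D$. By any randomized rule it chooses delays $y_i-x_i\in[0,B]$ with $y$ nondecreasing. Reordering is covered, because sorting the release times preserves this constraint.

The **decoder** sees $K$ and the IPD vector $Y$ of $y$. The error probability of a code is its supremum over attackers.

A code is **invisible** if, for each message, $D$ has the same law as $d$ when averaged over the key. The capacity $\mathcal C(b,B)$ is the supremum of rates $(\ln M)/n$ achievable with vanishing error. We define $\mathcal C_{\rm inv}(b,B)$ likewise for invisible codes. Finally, $n^*(M)$ is the least length of an invisible code with $M$ messages and error at most $1/4$.

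### B. Basic assumptions

**Assumption 1 (Renewal host).** The $d_i\ge0$ are i.i.d. with a known law $P$, which has mean $\mu$, variance $\sigma^2>0$ and a finite fifth moment.

**Assumption 2 (Modulated host).** Given a stationary, irreducible, aperiodic finite Markov chain $(J_i)$, the $d_i$ are independent with laws $P_{J_i}$ having finite fifth moments. There are $\alpha>0$ and a probability law $\nu$, not a point mass, with $P_j\ge\alpha\nu$ for all $j$. The stationary mean and variance are $\mu$ and $\sigma^2$.

Assumption 1 is in force until Theorem 8. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Throughout, $b,B\ge b_0$, where $b_0$ is sufficiently large and depends only on the host law.

## IV. Robust Embeddability and the Operating Window of $b$

### A. An invisible embedder with bounded dwell

The basic operation is a **resampling step**. Given the current dwell $q\in[0,b]$ and a host IPD $a$, draw a fresh $a'\sim P$. If $q+a'-a\in[0,b]$, output the IPD $a'$, so that the dwell becomes $q+a'-a$. Otherwise output $a$ and keep the dwell $q$. Put $m=\lceil16b^2/\sigma^2\rceil$.

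**Lemma 1 (Resampling chain).** Feed the step i.i.d. inputs of law $P$, and let $q_k$ be the dwell after $k$ steps.

(a) If $q_0$ is uniform on $[0,b]$, the outputs are i.i.d. with law $P$.

(b) There is an absolute $\kappa>0$ such that, from every $q_0$, each of the events $q_m\ge3b/4$ and $q_m\le b/4$ has probability at least $\kappa$.

*Proof.* (a) The map $(q,a,a')\mapsto(q+a'-a,a',a)$ is an involution preserving $\mathrm{Leb}\otimes P\otimes P$. It maps the acceptance set $\{q,\ q+a'-a\in[0,b]\}$ onto itself. Applying it on that set, and the identity elsewhere, therefore preserves $\mathrm{Unif}[0,b]\otimes P\otimes P$. So the output has law $P$, and the new dwell is uniform and independent of it. Induction gives the claim.

(b) The proposal $\xi=a'-a$ is symmetric with variance $2\sigma^2$. For $b\ge b_0$,
$$\mathbb E[\xi^2;\,0\le\xi\le b/2]\ge\sigma^2/2,\qquad m\,\mathbb P(|\xi|>b/8)\le1/4 .$$
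From $q\le b/2$, the increment has mean $\mathbb E[\xi;\,q<\xi\le b-q]\ge0$ and second moment at least $\sigma^2/2$. Thus $q^2$ has drift at least $\sigma^2/2$, and the mean time to cross $b/2$ is at most $2b^2/\sigma^2\le m/8$. The same holds from above. Hence, with probability at least $1/2$, the chain visits $[3b/8,5b/8]$ by time $m/2$.

From the first such visit, consider the walk that accepts every proposal. Suppose it stays within $b/8$ of the straight line that reaches $7b/8$ at time $m$. Then the chain rejects nothing and $q_m\ge3b/4$. The walk's total variance lies in $[16b^2,34b^2]$, so Donsker's theorem bounds the probability of this event below by an absolute constant for $b\ge b_0$. The other event is symmetric. ∎

**The embedder.** Divide the IPDs into $N$ blocks. Each block has two halves, and each half has $m$ cells of $\ell$ IPDs. Put $H=m\ell$. The key consists of independent uniform codewords $S(w)\in\{\pm1\}^N$; write $S=S(W)$.

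Draw $\delta_0$ privately and uniformly from $[0,b]$. Let $u_j=\delta_{2jH}-b/2$. Set $\theta_j=1$ if $u_{j-1}<0$, and $\theta_j=-1$ otherwise. In block $j$:

- The first half is *active* if $S_j\theta_j=1$, and the second half otherwise.
- In each cell of the active half, apply the resampling step at one private, uniformly chosen position.
- Forward all other IPDs unchanged.

This rule is causal and keeps the dwell in $[0,b]$. Let
$$L_j(x)=2x_{(2j-1)H}-x_{(2j-2)H}-x_{2jH}$$
be the duration of the first half minus that of the second. By construction,
$$S_jL_j(x)=S_jL_j(t)+\theta_j(u_j-u_{j-1}).\tag{2}$$

**Lemma 2 (Invisibility and secrecy).** The code is invisible. Moreover, the joint law of $(S,D)$ has a density $\Lambda$ with respect to the product $Q$ of its marginals, and
$$\mathbb E_Q\Lambda^2\le(1+1/\ell)^N.$$

*Proof.* Fix the message. The active half and the positions in a block are chosen before its IPDs arrive. We may therefore generate the system in three stages.

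First, run the chain of Lemma 1 for $mN$ steps, independently of $S$. This gives the signs $\theta_j$ and output vectors $V_j\in\mathbb R^m$. Second, draw independent $V_j'\sim P^{\otimes m}$. Set $Z_j=(V_j,V_j')$ if $S_j\theta_j=1$, and $Z_j=(V_j',V_j)$ otherwise. Third, place each coordinate of $Z$ at a uniform position in its own cell, and fill the other positions with fresh samples from $P$.

The products $S_j\theta_j$ are independent of the chain and of $V'$. By Lemma 1(a), $Z$ is i.i.d. with law $P$, and hence so is $D$.

For $U\subseteq\{1,\dots,N\}$, put $S_U=\prod_{j\in U}S_j$ and $f_U(Z)=\mathbb E[S_U\mid Z]$. Flipping $S_j$ exchanges the two halves of $Z_j$ and changes no other block. So $f_U$ is odd under this exchange for each $j\in U$, and its integral over $Z_j$ vanishes.

Take the orthogonal decomposition $f_U=\sum_F f_{U,F}$, where $f_{U,F}$ depends only on the coordinates in $F$ and has mean zero in each of them. Every nonzero term has $F$ meeting every block of $U$. Thus $|F|\ge|U|$.

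Conditional expectation given $D$ acts on functions of $Z$ as a tensor product over cells. In one cell it sends $\varphi$ to the average of $\varphi$ over the $\ell$ IPDs. This fixes constants, keeps mean-zero functions mean-zero, and multiplies their inner products by $1/\ell$. Since $S\to Z\to D$ is a Markov chain,
$$\big\|\mathbb E[S_U\mid D]\big\|_2^2=\sum_F\ell^{-|F|}\|f_{U,F}\|_2^2\le\ell^{-|U|}.$$
Finally, $\Lambda(s,D)=\sum_Us_U\,\mathbb E[S_U\mid D]$. Parseval's identity gives $\mathbb E_Q\Lambda^2\le\sum_U\ell^{-|U|}=(1+1/\ell)^N$. ∎

The dwell tends to return to the middle of its range, and the key decides in which half of the block it does so. The decoder can measure this tendency. The attacker learns almost nothing about its sign.

### B. Decoding under an arbitrary attack

**Lemma 3 (Robust decoding).** Let $A\ge b$, $\gamma=\kappa/32$ and $\ell=\lceil16A^2/(\gamma b)^2\rceil$, so that $A^2\le H\sigma^2\le CA^2$. Let $\hat L\in\mathbb R^N$ be computed from $D$ and independent randomness. Decode by maximizing $\langle S(w),\hat L\rangle$. Then
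$$\mathbb P\big(\text{error},\ \|\hat L-L(x)\|_2\le2A\sqrt N\big)\le CMe^{-cNb^2/A^2}+C/N.$$

*Proof.* We may assume $N\ge4/\kappa$. Put $e=\hat L-L(x)$, and intersect all bad events below with $\{\|e\|_2\le2A\sqrt N\}$. By (2), the true score is
$$\sum_j\theta_j(u_j-u_{j-1})+\langle S,L(t)\rangle+\langle S,e\rangle .$$

*Signal.* Since $-\theta_ju_{j-1}=|u_{j-1}|$, the first sum equals
$$\sum_j(\theta_ju_j+|u_j|)+|u_0|-|u_N|.$$
Each summand is nonnegative. By Lemma 1(b), it is at least $b/2$ with conditional probability at least $\kappa$. Except with probability $e^{-\kappa N/8}$, at least $\kappa N/2$ summands are that large. The signal is then at least $\kappa Nb/4-b/2\ge4\gamma Nb$.

*Host.* Each of $L(t)$ and $L(x)$ has i.i.d. coordinates, with fourth moment
$$\mathbb EL_j^4\le3(2H\sigma^2)^2+2H\,\mathbb E(d_1-\mu)^4\le CA^4.\tag{3}$$
By Chebyshev's inequality, both norms are at most $CA\sqrt N$ except with probability $C/N$. Since $S$ is independent of $t$, Hoeffding's inequality gives $\langle S,L(t)\rangle>-\gamma Nb$ except with further probability $e^{-cNb^2/A^2}$.

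*Attack.* Under $Q$, the vector $e$ is independent of $S$. The event $\langle S,e\rangle\le-\gamma Nb$ then has probability at most $\exp(-\gamma^2Nb^2/(8A^2))$. By Cauchy–Schwarz and Lemma 2, its true probability is at most
$$\exp\Big(\frac N{2\ell}-\frac{\gamma^2Nb^2}{16A^2}\Big)\le\exp\Big(-\frac{\gamma^2Nb^2}{32A^2}\Big).$$

Outside these events, the true score exceeds $2\gamma Nb$ and $\|\hat L\|_2\le CA\sqrt N$. Each wrong codeword is independent of $\hat L$, so it reaches that score with probability at most $e^{-cNb^2/A^2}$. A union bound finishes the proof. ∎

### C. A pacer with random restarts

The defense sends packets at constant spacing $\mu$ and occasionally resets its dwell. Resetting at a fixed threshold would let a small delay decide when the reset happens. We instead use a reset probability that rises gradually near the ends of $[0,B]$.

Put $s=\sigma/B$ and $r_0=1/\ln(1/(2s^2))$. Define
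$$r(o)=\frac{\min(o,B-o)}B,\qquad p(r)=s^2\exp\frac1{\max(r,r_0)}\in[s^2,\tfrac12].$$
Fix a density $f=\phi^2$, where $\phi$ is a tent function supported on $[1/3,2/3]$.

**The pacer.** Set $z_0=x_0+B/2$. When packet $i$ arrives, compute its proposed dwell $o_i=z_{i-1}+\mu-x_i$ and its clearance $r_i=r(o_i)$.

- *Restart* with probability $p(r_i)$ if $r_i\ge0$, and surely if $r_i<0$.
- On a restart, set $z_i=x_i+B\zeta_i$ with a fresh $\zeta_i\sim f$. Otherwise set $z_i=z_{i-1}+\mu$.
- Release the packet at $y_i=\max_{j\le i}z_j$.

Since $z_j-x_j\in[0,B]$ and $x$ is nondecreasing, $y_i-x_i\in[0,B]$ always. The pacer is online and uses only $\mu,\sigma$ and $B$.

**Lemma 4 (Clearance).** Suppose the code is invisible, or $b\le r_0B/20$. Then for all $i$ and all $\epsilon\ge r_0$,
$$\mathbb P(r_i\le\epsilon)\le Ce^{-2.2/\epsilon}.$$

*Proof.* We may assume $\epsilon\le1/4$. Let $k=\lceil3/(\epsilon\,p(1.1\epsilon))\rceil$. It tends to infinity with $B$, uniformly in $\epsilon$. Let $E$ be the event that
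$$|x_i-x_j-(i-j)\mu|\le\epsilon B/10\quad\text{for }\max(0,i-k)\le j\le i.$$
Apply (1) to $x$ in the invisible case. In the other case apply it to $t$, using $|\delta_i-\delta_j|\le\epsilon B/20$. Either way,
$$\mathbb P(E^c)\le C\frac{(k\sigma^2)^{5/2}}{(\epsilon B)^5}\le C\epsilon^{-15/2}e^{-2.5/(1.1\epsilon)}\le Ce^{-2.2/\epsilon}.$$

Now suppose $E$ holds and $r_i\le\epsilon$. Count packet $0$ as a restart. If the last restart before $i$ had index at least $i-k$, then $r_i\ge1/3-1/40>1/4$, a contradiction. So none of the $k$ preceding packets restarted. Each of them has $|o_j-o_i|\le\epsilon B/10$, and hence $r_j\le1.1\epsilon$.

Realize the restart decisions with independent uniform variables. All $k$ of them must exceed $p(1.1\epsilon)$, which has probability at most $e^{-3/\epsilon}$. ∎

**Lemma 5 (Leakage).** Under the hypothesis of Lemma 4, with $\beta=\min(b/B,1)$, the pacer ensures
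$$I(K,W;Y\mid d)\le Cns^2\beta^2 .$$

*Proof.* Let $\omega$ record the restart decisions and the increments $z_i-z_{i-1}$. It determines $Y$. For any reference kernel $\hat P_{\omega|d}$,
$$I(K,W;Y\mid d)\le I(D;\omega\mid d)\le\mathbb E\,\mathrm{KL}(P_{\omega|D}\,\|\,\hat P_{\omega|d}).$$
We construct a reference for which each term of the chain rule has mean at most $Cs^2\beta^2$.

*The reference.* Estimate $o_i$ from $d$ and the past record by
$$\hat o_i=\begin{cases}(z_{i-1}-x_0)+\mu-(t_i-t_0),&b<B,\\ B/2,&b\ge B.\end{cases}$$
Let $h=(\hat o_i-o_i)/B$. Then $|h|\le\beta$ whenever $b<B$ or $r_i\ge0$. In the remaining case, $|h|\le\frac12+|D_i-\mu|/B$.

The reference restarts with probability $\hat p=p(r(\hat o_i)+\beta)$. On a restart it draws the increment $\mu-\hat o_i+B\hat\zeta$, where $\hat\zeta$ has density
$$\hat f=(1-\beta^2/2)f+(\beta^2/2)\psi$$
and $\psi$ is the standard Cauchy density. In these coordinates the true restart density is $f_h=f(\cdot-h)$.

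For $|h|\le\beta$, we have $|f_h-f|\le C\beta(\phi+\beta)$ on $[-2,2]$, and $f_h=f=0$ elsewhere. On that interval $\hat f\ge c(\phi+\beta)^2$. Also $(f-\hat f)^2/\hat f\le C\beta^2(f+\psi)$ everywhere. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(f_h\|\hat f)\le C\beta^2\qquad(|h|\le\beta).\tag{4}$$
For every $h$, the Cauchy component gives
$$\mathrm{KL}(f_h\|\hat f)\le\ln\big(C(1+h^2)/\beta^2\big).\tag{5}$$

*Steps with $r_i\ge0$.* Write $p=p(r_i)$, $\bar r=\max(r_i,r_0)$ and $\lambda=\ln(p/\hat p)$. Since $r(\hat o_i)+\beta\in[r_i,r_i+2\beta]$, we have $0\le\lambda\le2\beta/\bar r^2$. As $p\le1/2$, the divergence between the two restart decisions is at most
$$p(\lambda-1+e^{-\lambda})+\frac{(p-\hat p)^2}{1-\hat p}\le\tfrac32p\lambda^2.$$
Adding $p$ times (4), the step costs at most $Cs^2\beta^2\,\bar r^{-4}e^{1/\bar r}$. Lemma 4 gives $\mathbb P(1/\bar r\ge v)\le Ce^{-2.2v}$ for all $v>0$. Hence $\mathbb E[\bar r^{-4}e^{1/\bar r}]\le C$.

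*Steps with $r_i<0$.* These have probability at most $Ce^{-2.2/r_0}\le Cs^{4.4}$. By (5), $\hat p\ge s^2$ and $\beta\ge s$, such a step costs at most
$$C\ln(1/s)+2\cdot\mathbf 1[b\ge B]\,(D_i-\mu)^2/B^2 .$$
The first term contributes at most $Cs^4\le Cs^2\beta^2$ in expectation. The second occurs only for invisible codes with $\beta=1$, and contributes at most $2s^2$. ∎

### D. Capacity of invisible marks

**Theorem 6 (Fourth-power law).** Under Assumption 1, for all $b,B\ge b_0$ and $M\ge2$,
$$\mathcal C_{\rm inv}(b,B)\asymp\frac{\sigma^2\min(b,B)^2}{B^4},\qquad n^*(M)\asymp\frac{B^4\ln M}{\sigma^2\min(b,B)^2}.$$
The same orders hold if the embedder knows the host in advance, if the decoder is given the host, or if the attacker must work online.

*Proof.* Run the embedder with budget $b'=\min(b,B)$. Take $A=B$ and $\hat L=L(y)$. Every attacker has $|L_j(y)-L_j(x)|\le2B$, so Lemma 3 bounds the whole error probability.

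With $N=\lceil C(B/b')^2\ln M\rceil$ and $C$ large, the error is at most $1/4$ and tends to $0$ as $M\to\infty$. The length is $2HN\le CNB^2/\sigma^2$. Any further IPDs are forwarded unchanged.

Conversely, use the pacer. By Fano's inequality, error at most $1/4$ requires
$$c\ln M\le I(W;Y\mid K,d)\le I(K,W;Y\mid d).$$
Lemma 5 bounds the right side. That lemma conditions on the host and never uses causality of the embedder. ∎

The theorem gives an operating window. Suppose $k$ bits must be carried invisibly by $n$ packets against attack budget $B$. Up to constants, and for budgets above $b_0$, this is possible exactly when
$$n\gtrsim kB^2/\sigma^2\qquad\text{and}\qquad b\gtrsim\frac{B^2}{\sigma}\sqrt{k/n}.$$
The stability ceiling in [1] depends only on the mean IPD. The order of the robust invisible rate depends only on the variance.

### E. Unrestricted marks: the transition and burst robustness

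Define
$$\Phi(b,B)=\min\Big\{\sigma^2\Big(\frac1{B-b}-\frac1B\Big)^2,\ \frac\mu B\Big\},$$
where the first entry is $+\infty$ if $b\ge B$.

**Theorem 7 (All embedders).** Under Assumption 1, for all $b,B\ge b_0$,
$$c\,\Phi(b,B)\le\mathcal C(b,B)\le C\,\Phi(b,B)\ln^3(B/\sigma).$$
If $b\le B/(40\ln(B/\sigma))$, then $\mathcal C(b,B)\asymp\mathcal C_{\rm inv}(b,B)\asymp\sigma^2b^2/B^4$.

*Proof.* For $b\le3B/4$ we have $\Phi\asymp\sigma^2b^2/B^4$, so Theorem 6 gives the lower bound there. If $b\le B/(40\ln(B/\sigma))$, then $b\le r_0B/20$, and Lemma 5 gives the matching upper bound. Two parts remain.

**Upper bound for larger $b$.** Integer variables whose mean absolute values average at most $v\le1/2$ have entropy at most $Cv\ln(1/v)$ per symbol. This follows by comparison with the law proportional to $v^{|k|}$. By Fano's inequality, the same quantity bounds the capacity when these variables determine $Y$.

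If $\Phi=\mu/B$, use the periodic dump $y_i=x_0+B\lceil(x_i-x_0)/B\rceil$. The integers $Y_i/B$ have average mean at most $\mu/B+o(1)$. So $\mathcal C\le C\Phi\ln(B/\sigma)$.

Otherwise $g=B-b>0$. Moreover $32\sigma^2/g^2\le1/2$, because either $g\ge B/2$ or $\sigma^2/g^2\le4\mu/B$. Put $h=g/4$, $\tilde x_i=x_i-x_0-i\mu$ and $\tilde t_i=t_i-x_0-i\mu$.

Let $a_0=0$, and let $a_i$ be the point of $\mathcal I_i=h\mathbb Z\cap[\tilde x_i,\tilde x_i+B]$ nearest to $a_{i-1}$. The attacker releases packets at the running maximum of $x_0+i\mu+a_i$.

For any comparison path $a_i^*\in\mathcal I_i$, the point $a_i$ lies between $a_{i-1}$ and $a_i^*$. Therefore
$$|a_i-a_{i-1}|\le|a_i^*-a_{i-1}^*|+|a_{i-1}-a_{i-1}^*|-|a_i-a_i^*|.$$
So the total variation of $a$ is at most that of $a^*$ plus $B$.

To choose $a^*$, note that $[\tilde x_i,\tilde x_i+B]$ contains $[\tilde t_i+b,\tilde t_i+b+4h]$. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\tilde t$ has moved by at least $h$. For $\tau_k\le i<\tau_{k+1}$, let $a_i^*$ be the lattice point nearest to $\tilde t_{\tau_k}+b+2h$. It lies in $\mathcal I_i$.

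With $\Delta_k=\tilde t_{\tau_k}-\tilde t_{\tau_{k-1}}$, the jump of $a^*$ at $\tau_k$ is at most $|\Delta_k|+h\le2\Delta_k^2/h$. Orthogonality of martingale increments gives $\mathbb E\sum_{\tau_k\le n}\Delta_k^2\le n\sigma^2$. Thus the integers $(a_i-a_{i-1})/h$ have average mean absolute value at most $32\sigma^2/g^2+o(1)$. Hence
$$\mathcal C\le C\frac{\sigma^2}{g^2}\ln\frac B\sigma=C\,\Phi\,\frac{B^2}{b^2}\ln\frac B\sigma\le C\,\Phi\ln^3\frac B\sigma .$$

**Lower bound for $b>3B/4$.** Let $g_*=G\sigma\sqrt{B/\mu}$, where $G$ is a large absolute constant fixed below. For large $B$, $g_*$ is below $B/4$ and above the budget threshold of Lemma 3. Capacity is nondecreasing in $b$. It therefore suffices to achieve rate $c\sigma^2/g^2$ when $g=B-b\in[g_*,B/4]$.

We add a second mark that the attacker can suppress only by giving up most of its freedom. First run the invisible embedder with budget $g$ and $A=12g$, and call its output $x$. Put $T=\lceil2B/\mu\rceil\le H/2$, and append $T$ unchanged IPDs.

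The *checkpoints* are the packets $i=kH$ for $0\le k\le2N$. Take a second independent uniform codebook $R(w)\in\{\pm1\}^{2N+1}$, and write $R=R(W)$. If $R_k=1$, hold packet $i+T$ until $x_{i+T}+B-2g$. If $R_k=-1$, hold packet $i$ until $x_i+B-2g$. Later packets wait behind a held packet. The total dwell is at most $B-g=b$.

Call a checkpoint *regular* if both $x_{i+T}-x_i$ and, for $k>0$, $x_i-x_{i-T}$ are within $g$ of $T\mu$. These events are independent across checkpoints. By Chebyshev's inequality each fails with probability at most $6/G^2$.

At a regular checkpoint these spans are at least $B$, so the unheld packet of the pair waits behind no held packet. Thus $y-x\ge B-2g$ for the held packet, and $y-x\le B$ for the other.

Put $F_k=y_{i+T}-y_i-T\mu$, and call the checkpoint *loud* if $|F_k|>3g$. At a regular checkpoint $R_kF_k\ge-3g$, so there are two cases.

- If it is loud, then $\operatorname{sign}F_k=R_k$.
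- If it is not loud, the two delays differ by at most $4g$. Hence $y_i-x_i\in[B-6g,B+4g]$.

By (3), there is an absolute $\Gamma$ with $\mathbb E\big[((|L_j(x)|-\Gamma g)^+)^2\big]\le g^2$. Put $\eta=1/(4\Gamma^2)$. Fix $G$ so that, with probability tending to one as $N\to\infty$, at most $\eta N/4$ checkpoints are irregular.

If more than $\eta N$ checkpoints are loud, the decoder picks the $R$-codeword that agrees best with their signs. The true codeword agrees on at least three quarters of them. A wrong one does so with probability at most $e^{-\eta N/8}$.

Otherwise the decoder uses Lemma 3, with $\hat L_j$ equal to $L_j(y)$ clipped to $[-\Gamma g,\Gamma g]$. At most $4\eta N$ blocks contain a loud or irregular checkpoint. In all other blocks, $|L_j(y)-L_j(x)|\le20g$. By the law of large numbers, clipping $L(x)$ moves it by at most $2g\sqrt N$ with probability tending to one. Then
$$\|\hat L-L(x)\|_2\le20g\sqrt N+2\Gamma g\sqrt{4\eta N}+2g\sqrt N=2A\sqrt N .$$
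Lemma 3 applies because $R$ and the appended IPDs are independent randomness. In both cases the error vanishes for $\ln M=cN$. Since $H\le Cg^2/\sigma^2$, the rate is at least $c\sigma^2/g^2$. ∎

The upper bounds cover every budgeted embedder, including the truncated QIM rule of [1]. We now drop independence of the IPDs.

**Theorem 8 (Burst robustness).** Under Assumption 2, if $B\ge b_0$ and $b_0\le b\le B/(40\ln(B/\sigma))$, then $\mathcal C(b,B)\asymp b^2/B^4$. Here the constants may depend on the host law.

*Proof.* Solving the Poisson equation of the chain writes $t_i-t_0-i\mu$ as a martingale with $L^5$-bounded increments plus a bounded term. The martingale form of (1) then gives Lemma 4 for $b\le r_0B/20$. For $b<B$, Lemma 5 uses no other property of the host. This proves the upper bound.

For the lower bound, choose bounded intervals $I_-,I_+\subset[0,\infty)$ of positive $\nu$-mass with $\sup I_-<\inf I_+$. Let $\Delta=\sup I_+$.

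An *upward push* picks a private uniform position in a cell. If that IPD lies in $I_-$ and the dwell is at most $b-\Delta$, it is replaced by a sample from $\nu(\cdot\mid I_+)$. A *downward push* exchanges the roles of the intervals and requires dwell at least $\Delta$. Both keep the dwell in $[0,b]$.

Start from $\delta_0=0$. Use $m=\lceil C_1b\rceil$ cells per half, each of length $\ell=\lceil C_2B^2/b\rceil$. In block $j$, push once per cell, in direction $S_j$ in the first half and $-S_j$ in the second. Then $S_jL_j(\delta)\ge0$ always.

While the dwell is at least $\Delta$ from its target end, a push moves it by at least $\inf I_+-\sup I_-$ with conditional probability at least $\alpha\min\nu(I_\pm)$. So for large $C_1$, with conditional probability at least $1/2$, both halves finish within $\Delta$ of their targets. In that case $S_jL_j(\delta)\ge b-2\Delta\ge b/2$. Hence $\langle S,L(\delta)\rangle\ge Nb/8$ with probability tending to one.

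Condition on the Markov chain, on $S$ and on the embedder's past. Relative to the host law, the next output cell has density $1+\ell^{-1}\sum_i\varphi_i(D_i)$. The $\varphi_i$ are centered, and they are uniformly bounded because $P_j\ge\alpha\nu$. This density has second moment at most $1+C/\ell$.

By convexity, the same bound holds given only the chain, $S$ and the earlier outputs. Multiply over cells and average over the chain. Relative to an independent pair consisting of $S$ and a host flow, $(S,D)$ then has a density with second moment at most
$$(1+C/\ell)^{2mN}\le\exp\big(CNb^2/(C_2B^2)\big).$$

For large $C_2$, this replaces Lemma 2 in the attack step of Lemma 3, with $A=B$ and $\gamma=1/32$. The ergodic theorem gives $\|L(t)\|_2\le CB\sqrt N$ with probability tending to one, and $\|L(y)-L(t)\|_2\le4B\sqrt N$ always. The host and wrong-codeword steps are unchanged. The rate is $cb^2/B^2$ per block of $O(B^2)$ packets. ∎

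## V. Conclusion

On renewal traffic, a fixed embedding budget suffices for a perfectly invisible mark that survives any bounded delay-only attack. The cost is of order $B^4/(\sigma^2\min(b,B)^2)$ packets per bit, and a simple online pacer imposes that cost on every invisible scheme. Visible marks gain more than logarithmic factors only when the embedder's budget approaches or exceeds the attacker's.

The guarantees need a fresh key for each flow, a known host law, and an attacker that conserves packets and does not see the unmarked flow. Dummy traffic, which [2] also raises as an obstacle, is not covered. The results are scaling laws: our constants are far too loose for deployment, and we report no experiments.

Open problems include the remaining logarithmic factors in Theorem 7, exact invisibility under hidden modulation, and the law that holds when the attacker also has a budget of dummy packets.

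## References

[1] J. Cao, G. Cheng, and G. Liu, "A queueing-stability criterion for causal IPD-QIM network flow watermarking," arXiv:2607.14954, 2026.

[2] A. Houmansadr, N. Kiyavash, and N. Borisov, "Non-blind watermarking of network flows," arXiv:1203.2273, 2012.

[3] J. A. Elices and F. Pérez-González, "The flow fingerprinting game," arXiv:1307.3341, 2013.

[4] X. Wang and D. S. Reeves, "Robust correlation of encrypted attack traffic through stepping stones by manipulation of interpacket delays," *ACM CCS*, 2003; extended version in *IEEE Trans. Dependable Secure Comput.*, 2011.

[5] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of invisible flow fingerprinting," arXiv:1809.08514, 2018.

[6] Y. Yuan, J. Ge, and G. Cheng, "DeMarking: A defense for network flow watermarking in real-time," arXiv:2402.03760, 2024.

[7] N. Kiyavash, A. Houmansadr, and N. Borisov, "Multi-flow attacks against network flow watermarking schemes," *USENIX Security*, 2008.

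[8] Z. Lin and N. Hopper, "New attacks on timing-based network flow watermarks," *USENIX Security*, 2012.

[9] D. L. Donoho, A. G. Flesia, U. Shankar, V. Paxson, J. Coit, and S. Staniford, "Multiscale stepping-stone detection," *RAID*, 2002.

[10] A. Blum, D. Song, and S. Venkataraman, "Detection of interactive stepping stones: Algorithms and confidence bounds," *RAID*, 2004.

[11] J. Giles and B. Hajek, "An information-theoretic and game-theoretic study of timing channels," *IEEE Trans. Inf. Theory*, 2002.

[12] P. Moulin and J. A. O'Sullivan, "Information-theoretic analysis of information hiding," *IEEE Trans. Inf. Theory*, 2003.

[13] Y. Wang and P. Moulin, "Perfectly secure steganography: Capacity, error exponents, and code constructions," *IEEE Trans. Inf. Theory*, 2008.

[14] P. Moulin and M. K. Mıhçak, "The parallel-Gaussian watermarking game," *IEEE Trans. Inf. Theory*, 2004.

[15] P. J. Burke, "The output of a queuing system," *Oper. Res.*, 1956.

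[16] S. Li, A. Khisti, and A. Mahajan, "Information-theoretic privacy for smart metering systems with a rechargeable battery," *IEEE Trans. Inf. Theory*, 2018.

[17] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, 1981.

[18] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[19] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[20] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
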